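# On the Generic Order of Proper Efficiency for Semidefinite Linear Fractional Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

We study how badly Isermann's theorem can fail for a semidefinite linear fractional vector optimization problem with generic data, and how fast the sequential multipliers of Kim and Lee must grow. An efficient solution has order $\gamma$ if, on bounded sets, the $\gamma$-th power of the largest gain is at most a constant times the largest loss. Suppose that there are $p$ objectives, that their denominators span a space of dimension $e$, and that the numerators and constraints are generic. Then, for any matrix size, every efficient solution has order $2^k$ with $k=\min\{e,\lceil(8p)^{1/4}\rceil+2\}$, and has multipliers of norm $O(\varepsilon^{1-2^k})$ with residual at most $\varepsilon$. Conversely, if $k\ge1$ and $8p\ge(k+2)^4$, we construct, for a suitable matrix size and number of constraints, an open set of compact, strictly feasible problems on which neither the order $2^k$ nor this growth rate can be improved. If $2p\ge(k+1)^4$, then $k$ denominators suffice. So the bound $e$ is exact for large $p$, and the bound in terms of $p$ is exact up to an additive constant.

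*Keywords:* Semidefinite linear fractional vector optimization problem, properly efficient solutions, sequential multipliers, facial reduction, generic data.

*2020 Mathematics Subject Classification:* 90C22, 90C29, 90C32, 90C46.

## 1. Introduction and preliminaries

Isermann [10] proved that efficient solutions of linear vector optimization problems are properly efficient in the sense of Geoffrion [6]. Choo [4] extended this to linear fractional objectives on polytopes, and Huong and Yen [9] studied its failure on unbounded polyhedra. Kim and Lee [13] treated linear fractional objectives under semidefinite constraints. Following Jeyakumar, Lee and Dinh [11], they characterized efficiency by sequences of multipliers. They also recovered Isermann's conclusion when the ratios of the denominators are bounded and a certain cone is closed.

Without closedness, Sturm's error bound [16] still gives a Hölder estimate for trade-offs, but its order can be exponential in the matrix size. For one generic semidefinite program such degeneracy does not occur [1, 15]. Likewise, Jiang and Sturmfels [12] showed that the projections under which the semidefinite cone has a nonclosed image lie in a hypersurface. A vector problem, however, carries one semidefinite system for each efficient value, and generic data do not make all these systems generic. We know of no earlier estimate of the degeneracy which remains.

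In this paper, we bound it from both sides. Theorem 2.5 gives a Hölder version of Isermann's theorem for generic data, together with a growth rate for the multipliers. For linear objectives it gives order $2$. Theorem 3.3, our main result, shows that fractional objectives behave differently. When there are enough objectives, each new denominator can double the order, and this persists under all small perturbations of the data. With $p$ objectives, the worst generic order is $2^{(8p)^{1/4}+O(1)}$.

We write $S^n$ for the symmetric $n\times n$ matrices with the inner product $\mathrm{Tr}(XY)$, and $S^n_+$ for the positive semidefinite cone. We put $T(a)=a(a+1)/2$ and $x^\pm=\max\{\pm x,0\}$. Coordinate vectors are denoted by $\mathbf u_i$. The letters $K,K'$ denote positive constants which may change between formulas.

**Lemma 1.1.** [8] *Let a smooth map $(\omega,x)\mapsto f(\omega,x)$ between manifolds be a submersion, and let $\mathcal M$ be a submanifold of the target. Then $f(\omega,\cdot)$ is transversal to $\mathcal M$ for almost every $\omega$.*

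**Lemma 1.2.** [2] *If $f$ is a semialgebraic map on $A$ whose fibres have dimension at most $d$, then $\dim f(A)\le\dim A\le\dim f(A)+d$.*

Next we recall facial reduction [3, 5]. Let
$$\mathcal E=S^n\times\mathbb R\times\mathbb R^p,\qquad \mathcal K=S^n_+\times\mathbb R_+\times\mathbb R^p_+ .$$
A face $F$ of $\mathcal K$ is obtained by restricting the range of the matrix component to a subspace $W\subset\mathbb R^n$ and setting some scalar components to zero. It is self-dual in its span $E$, and the orthogonal projection onto $E$ maps $\mathcal K$ onto $F$. The *stratum* of $Y\in F$ consists of the elements of $F$ with the same matrix rank and the same vanishing scalar components. It is a smooth manifold whose normal space at $Y$ in $E$ is $\mathrm{span}(F\cap Y^\perp)$.

Let $L\subset\mathcal E$ be a subspace containing a point $\bar Z=(\bar X,1,0)\in\mathcal K$. A *chain* for $L$ is a sequence $Y_1,\dots,Y_h$ with $0\ne Y_j\in F_{j-1}\cap L_{j-1}^\perp$, where
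$$F_0=\mathcal K,\quad F_j=F_{j-1}\cap Y_j^\perp,\quad E_j=\mathrm{span}\,F_j,\quad L_j=L\cap E_j .$$
Every $F_j$ contains $L\cap\mathcal K$. The chain is *complete* if $L_h$ meets the relative interior of $F_h$. By separation, an incomplete chain can be prolonged, so complete chains exist. Let $W_j$ be the subspace belonging to $F_j$, and put
$$w_j=\dim W_j,\quad N_j=\dim E_j,\quad \ell_j=\dim L_j,\quad m_j=N_j-\ell_j,$$
$$a_j=\ell_{j-1}-\ell_j,\qquad c_j=m_{j-1}-m_j .$$

The next lemma is a form of Sturm's estimate [16], proved by his argument.

**Lemma 1.3.** *If a chain of length $h$ is complete or has $\ell_h=1$, then on each bounded subset of $\mathcal K$,*
$$\mathrm{dist}(Z,L\cap\mathcal K)\le K\,\mathrm{dist}(Z,L)^{1/\gamma}\tag{1}$$
*with $\gamma=2^h$, and hence with every larger $\gamma$.*

**Proof.** Let $\varepsilon_j=\mathrm{dist}(Z,L_j)$, and let $Z_j\in F_j$ be the projection of $Z$ onto $E_j$. Then $\|Z-Z_{j-1}\|\le\varepsilon_{j-1}$ and $\langle Y_j,Z_{j-1}\rangle\le\|Y_j\|\varepsilon_{j-1}$. So the diagonal block and the scalar components of $Z_{j-1}$ on which $Y_j$ is positive are $O(\varepsilon_{j-1})$. By semidefiniteness, the adjoining off-diagonal block is $O(\varepsilon_{j-1}^{1/2})$. Thus $\mathrm{dist}(Z,E_j)=O(\varepsilon_{j-1}^{1/2})$. Since $L_j=L_{j-1}\cap E_j$ is an intersection of subspaces, $\varepsilon_j=O(\varepsilon_{j-1}^{1/2})$.

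Let $Z'$ be the projection of $Z$ onto $L_h$. If $L_h=\mathbb R\bar Z$, then $Z'\in\mathcal K$, because $\langle Z,\bar Z\rangle\ge0$. If the chain is complete, choose $Z^\circ\in L_h$ such that $F_h$ contains the unit ball of $E_h$ about $Z^\circ$. Since $\|Z'-Z_h\|\le\varepsilon_h$, we have $Z'+\varepsilon_hZ^\circ\in L\cap\mathcal K$. In both cases (1) follows. □

The last step of the next proof uses the known fact that polyhedral reduction steps can be absorbed; compare [14].

**Lemma 1.4.** *If a shortest complete chain has length $k$, then $a_j\ge1$, $c_j\ge1$ and $a_j+c_j\ge w_j+1$ for $1\le j<k$.*

**Proof.** The inclusion $L_{j-1}+E_j\subset E_{j-1}\cap Y_j^\perp$ gives $c_j\ge1$. If $a_j=0$, then $Y_j+Y_{j+1}$ can replace the two terms $Y_j,Y_{j+1}$, contrary to minimality.

Since $a_j+c_j=N_{j-1}-N_j\ge T(w_{j-1})-T(w_j)$, it remains to exclude $W_j=W_{j-1}$. In that case $E_{j-1}\cap E_j^\perp$ is spanned by the scalar coordinates on which $Y_j$ is positive. As $Y_{j+1}\perp L_{j-1}\cap E_j$, some $U\in E_{j-1}\cap E_j^\perp$ satisfies $Y_{j+1}+U\perp L_{j-1}$. For large $\theta$, the vector $Y_{j+1}+U+\theta Y_j$ lies in $F_{j-1}\cap L_{j-1}^\perp$ and exposes $F_{j+1}$. This again shortens the chain. □

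## 2. Efficient solutions of generic problems

The problem studied in [13] is
$$\text{(FVP)}\qquad\begin{array}{ll}\text{Minimize}& q(X)=\left(\dfrac{\mathrm{Tr}(C_iX)+\alpha_i}{\mathrm{Tr}(D_iX)+\beta_i}\right)_{i=1,\dots,p}\\[3mm] \text{subject to}& X\succeq0,\ \ \mathrm{Tr}(A_jX)=b_j,\ j=1,\dots,m,\end{array}$$
with all matrices in $S^n$. Its feasible set is $\triangle$. We only consider problems whose denominators are positive on $\triangle$.

Fix $n,m,p$ and the pairs $(D_i,\beta_i)$, and let $e$ be the dimension of the span of these pairs. The other data $\omega=(A_j,b_j,C_i,\alpha_i)$ range over $\Omega=(S^n\times\mathbb R)^{m+p}$. A statement holds for *generic* $\omega$ if it holds outside a semialgebraic set of dimension less than $\dim\Omega$. Such a set is nowhere dense and has measure zero.

**Definition 2.1.** Let $\bar X\in\triangle$ be *efficient*, which means that $X\in\triangle$ and $q(X)\le q(\bar X)$ imply $q(X)=q(\bar X)$. Put $v=q(\bar X)$.

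(1) $\bar X$ has *order* $\gamma\ge1$ if on each bounded subset of $\triangle$,
$$\Big(\max_i\,(v_i-q_i(X))^+\Big)^\gamma\le K\max_i\,(q_i(X)-v_i)^+ .$$

(2) Fix $\lambda_1,\dots,\lambda_p>0$. For $(\mu,y,V)\in\mathbb R^m\times\mathbb R^p_+\times S^n_+$, put
$$U=\sum_{i=1}^p(\lambda_i+y_i)(C_i-v_iD_i)+\sum_{j=1}^m\mu_jA_j .$$
The *residual* of $(\mu,y,V)$ is $\|U-V\|+\mathrm{Tr}(V\bar X)$. We denote by $R(\varepsilon)$ the infimum of $\|\mu\|+\|y\|+\|V\|$ over the triples with residual at most $\varepsilon$.

Part (1) is a version, on bounded sets, of the higher-order proper efficiency of Ginchev, Guerraggio and Rocca [7]. For compact $\triangle$, order $1$ is Geoffrion's proper efficiency. The sequences in [13, Theorem 2.2(iii)] are exactly those whose residuals tend to zero, so $R$ measures how fast they must grow. All our estimates of $R$ hold for each fixed $\lambda$, as $\varepsilon\downarrow0$.

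For $v\in\mathbb R^p$, let $L_\omega(v)$ be the subspace of all $(X,\tau,z)\in\mathcal E$ such that
$$\mathrm{Tr}(A_jX)=b_j\tau,\qquad \mathrm{Tr}((C_i-v_iD_i)X)+(\alpha_i-v_i\beta_i)\tau+z_i=0\qquad\text{for all } j,i.$$

**Proposition 2.2.** *Let $\bar X$ be efficient, $v=q(\bar X)$ and $\gamma>1$.*

(i) *If $L=L_\omega(v)$ satisfies* (1) *on bounded subsets of $\mathcal K$, then $\bar X$ has order $\gamma$ and $R(\varepsilon)=O(\varepsilon^{1-\gamma})$.*

(ii) *Suppose that $\triangle$ is compact and that for all small $t>0$ there is $X(t)\in\triangle$ with*
$$|q_i(X(t))-v_i|\le Kt^\gamma\quad(i<p),\qquad q_p(X(t))\le v_p-t/K.\tag{2}$$
*Then $\bar X$ has no order less than $\gamma$, and $R(\varepsilon)\ge\varepsilon^{1-\gamma}/K'$.*

**Proof.** Put $g_i(X)=\mathrm{Tr}((C_i-v_iD_i)X)+\alpha_i-v_i\beta_i$. On a bounded subset of $\triangle$, $g_i$ equals $q_i-v_i$ times a factor lying between two positive constants. Since $g_i(\bar X)=0$,
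$$\mathrm{Tr}(U(X-\bar X))=\sum_i(\lambda_i+y_i)g_i(X)+\sum_j\mu_j(\mathrm{Tr}(A_jX)-b_j).\tag{3}$$

(i) If $(X,\tau,z)\in L\cap\mathcal K$, then $(X+\bar X)/(\tau+1)$ is feasible, and $g$ takes the value $-z/(\tau+1)$ there. Efficiency gives $z=0$. Hence (1), applied to $(X,1,g(X)^-)$, shows that on bounded subsets of $S^n_+$,
$$\sum_i g_i(X)^-\le K\rho(X)^{1/\gamma},\qquad \rho(X):=\sum_j|\mathrm{Tr}(A_jX)-b_j|+\sum_i g_i(X)^+ .$$
Restricting to $\triangle$, we see that $\bar X$ has order $\gamma$.

Let $\mathcal B=\{X\succeq0:\|X\|\le\|\bar X\|+1\}$. Since $x\le\varepsilon+\varepsilon^{1-\gamma}x^\gamma$ for $x\ge0$, we have $\sum_i\lambda_ig_i+\theta\rho\ge-\varepsilon$ on $\mathcal B$, with $\theta=K'\varepsilon^{1-\gamma}$. By the minimax theorem and (3), there are $\mu_j\in[-\theta,\theta]$ and $y_i\in[0,\theta]$ such that
$$\mathrm{Tr}(U(X-\bar X))\ge-\varepsilon\qquad\text{for all }X\in\mathcal B.$$
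Split $U=U^+-U^-$ into its positive and negative parts. If $U^-\neq0$, the choice $X=\bar X+U^-/\|U^-\|$ gives $\|U^-\|\le\varepsilon$. The choice $X=0$ then gives $\mathrm{Tr}(U^+\bar X)\le(1+\|\bar X\|)\varepsilon$. So $(\mu,y,U^+)$ has residual $O(\varepsilon)$ and norm $O(\varepsilon^{1-\gamma})$.

(ii) The first assertion is immediate from (2). If the residual is at most $\varepsilon$, then for $X\in\triangle$,
$$\mathrm{Tr}(U(X-\bar X))=\mathrm{Tr}((U-V)(X-\bar X))+\mathrm{Tr}(VX)-\mathrm{Tr}(V\bar X)\ge-K\varepsilon .$$
With (2) and (3), this yields $t\le K'\varepsilon+K'(1+\|y\|)t^\gamma$. Now take $t=2K'\varepsilon$. □

The next two propositions control the chains of $L_\omega(v)$ for all $v$ simultaneously. The first adapts the transversality argument of [15].

**Proposition 2.3.** *For generic $\omega$ and every $v$, each chain for $L_\omega(v)$ of positive length has $\ell_1\le e$.*

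**Proof.** Let $\mathcal D\subset\mathcal E$ be spanned by the vectors $(D_i,\beta_i,0)$. For $(\mu,y)\in\mathbb R^{m+p}\setminus\{0\}$ and $\delta\in\mathcal D$, put
$$f_\omega(\mu,y,\delta)=\sum_j\mu_j(A_j,-b_j,0)+\sum_iy_i(C_i,\alpha_i,\mathbf u_i)+\delta .$$
This is a submersion in $(\omega,\mu,y,\delta)$: variations of $\omega$ cover $S^n\times\mathbb R\times\{0\}$, and variations of $y$ cover the last component. By Lemma 1.1, $f_\omega$ is transversal to all strata of $\mathcal K$ for almost every $\omega$. The exceptional set is semialgebraic, so it has smaller dimension.

Let $L=L_\omega(v)$. The vector $Y_1\in L^\perp\setminus\{0\}$ is a value of $f_\omega$, and the derivative of $f_\omega$ has image $L^\perp+\mathcal D$. Transversality means $L^\perp+\mathcal D+E_1^\perp=\mathcal E$, that is, $L_1\cap\mathcal D^\perp=\{0\}$. Hence $\ell_1\le e$. □

**Proposition 2.4.** *For generic $\omega$ and every $\bar X\in\triangle$, a shortest complete chain for $L_\omega(q(\bar X))$ has length less than $(8p)^{1/4}+3$.*

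**Proof.** If $m>T(n)$, then $\triangle$ is generically empty. So we may assume that the $A_j$ are linearly independent. Then $m_0=m+p$.

Fix $h\ge1$ and a *type* of chain of length $h$, that is, the numbers $w_j,\ell_j$ and the scalar components vanishing on each $F_j$. There are finitely many types. Put
$$w=w_h,\qquad \sigma=\sum_{j\le h}c_j=m_0-m_h,\qquad Q=\sum_{i<j\le h}c_ia_j .$$
Let $\Sigma$ be the set of subspaces of codimension $m_0$ which contain a point $(\bar X,1,0)\in\mathcal K$ and have a chain of this type. Each of them arises from the following successive choices.

- The unit vectors $Y_j$ in their strata depend on $\sum_j(N_{j-1}-N_j-1)=\sum_ja_j+\sigma-h$ parameters.
- The matrix $\bar X$, whose range lies in $W_h$, depends on $T(w)$ parameters.
- The subspace $L_h\subset E_h$ through $(\bar X,1,0)$ depends on $(\ell_h-1)m_h$ parameters.
- For $j=h,\dots,1$, the subspace $L_{j-1}$ between $L_j$ and $E_{j-1}\cap Y_j^\perp$ depends on $a_j(m_{j-1}-1)$ parameters.

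The Grassmannian has dimension $m_0(\ell_h+\sum_ja_j)$. Subtracting and using Lemma 1.2, we find that $\Sigma$ has codimension at least
$$\chi=m+p+(\ell_h-2)\sigma+Q+h-T(w).$$

The subspace $L_\omega(0)$ determines each of the $m+p$ defining equations up to a combination of the first $m$. So the fibres of $\omega\mapsto L_\omega(0)$ have dimension at most $m(m+p)$, which is $\dim\Omega$ minus the dimension of the Grassmannian. The preimage of $\Sigma$ therefore has codimension at least $\chi$. Passing from $L_\omega(0)$ to $L_\omega(v)$ amounts to translating $\omega$ in a fixed space of dimension at most $p$. Hence, for generic $\omega$, only types with $\chi\le p$ occur, whatever $v$ is.

Now let a shortest complete chain have length $k\ge3$, and apply this to its first $h=k-2$ terms. By Lemma 1.4, $a_{k-1}\ge1$, so $\ell_h\ge2$. Thus $\chi\le p$ gives
$$Q+h\le T(w).\tag{4}$$
Also $m+p=\sigma+N_h-\ell_h\ge\sigma+T(w)+1-\ell_h$. Hence $\chi\ge Q+h+(\ell_h-1)(\sigma-1)$, and so
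$$Q+h\le p.\tag{5}$$

Put $\eta=\sum_{i\le h}\min\{i-1,h-i\}=\lfloor(h-1)^2/4\rfloor$, and note that $\binom h2\ge2\eta$. Lemma 1.4 gives $c_ia_j\ge c_i+a_j-1$ and $a_i+c_i\ge w+1$. Therefore
$$Q\ge\binom h2+\sum_{i\le h}\big[(h-i)(c_i-1)+(i-1)(a_i-1)\big]\ge(w+1)\eta .$$
By (4), $w\ge2\eta+1$. By (5),
$$p\ge2\eta(\eta+1)+1>2\left(\eta+\tfrac12\right)^2\ge\frac{(h-1)^4}8=\frac{(k-3)^4}8 .\qquad\square$$

We can now state the generic Hölder version of Isermann's theorem. It needs no constraint qualification.

**Theorem 2.5.** *Fix $n,m,p$ and the denominators, and let*
$$k=\min\big\{e,\ \lceil(8p)^{1/4}\rceil+2\big\}.$$
*For generic $\omega$, every efficient solution of* (FVP) *has order $2^k$ and satisfies $R(\varepsilon)=O(\varepsilon^{1-2^k})$.*

**Proof.** Take a shortest complete chain for $L_\omega(q(\bar X))$. By Proposition 2.4, its length $k_0$ is at most $\lceil(8p)^{1/4}\rceil+2$. If $k_0>e$, then Proposition 2.3 and Lemma 1.4 give $1\le\ell_e\le\ell_1-(e-1)\le1$. So Lemma 1.3 applies with $h=\min\{k_0,e\}\le k$. Proposition 2.2(i) completes the proof. □

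Sturm's example [16] shows that genericity is needed.

**Example 2.6.** Minimize $(X_{nn},-X_{21})$ subject to $X\succeq0$, $X_{11}=1$ and $X_{jj}=X_{j+1,1}$ for $2\le j<n$. The only feasible matrix with $X_{nn}=0$ is $\mathbf u_1\mathbf u_1^T$, so it is efficient. The matrix $xx^T$ with $x=(1,t,t^2,t^4,\dots,t^{2^{n-2}})^T$ is feasible and has value $(t^{2^{n-1}},-t)$. Thus no order below $2^{n-1}$ holds, although $p=2$ and $e=1$. □

## 3. Sharpness theorems

We now construct problems in which the repeated squaring of Example 2.6 survives every small perturbation. The idea is to use the efficient value $v$ to restore the equations which the perturbation destroys. We first isolate a small set of such equations.

Let $r,k\ge1$, $0\le s\le k$ and $n=r+k$. A *position* is a pair $(a,b)$ with $1\le b\le a\le n$. The symmetric matrix with ones at $(a,b)$ and $(b,a)$, and zeros elsewhere, is $E_{ab}$. The set $\Phi$ of *free* positions consists of
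$$(1,1),\qquad (r+j,1)\quad(1\le j\le s),\qquad (r+j,b)\quad(s<j\le k,\ b<r+j).$$
The other positions form the set $\Psi$. Put $N=|\Psi|$. For $\Gamma\in\mathbb R^{\Psi\times\Phi}$, the subspace
$$\mathcal L_\Gamma=\{X\in S^n: X_\Psi=\Gamma X_\Phi\}$$
has the basis $B_\phi=E_\phi+\sum_\psi\Gamma_{\psi\phi}E_\psi$, $\phi\in\Phi$. We abbreviate $B_0=B_{(1,1)}$ and $B_j=B_{(r+j,1)}$. Define $\Gamma^0$ by
$$B^0_0=\sum_{a\le r}E_{aa},\qquad B^0_j=E_{r+j,1}+E_{r+j-1,r+j-1}\quad(2\le j\le k),$$
and $B^0_\phi=E_\phi$ for all other free positions.

Finally, let $\mathcal F$ be the set of pairs $(\psi,\phi)=((a,b),(a',b'))\in\Psi\times\Phi$ such that
$$a>\max\{r,a'\},\qquad\text{or}\qquad a=a'\ \text{ and }\ b>r .$$
The matrix $\Gamma^0$ vanishes on $\mathcal F$.

**Lemma 3.1.** *We have $N=T(r+s)+k-2s-1$ and $|\mathcal F|\le n\,(T(s)+T(k-s))$.*

**Proof.** The first $r+s$ rows contain $s+1$ free positions. In each later row only the diagonal position belongs to $\Psi$. This gives $N$.

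We count $\mathcal F$ by the row $r+j$ of $\psi$. A row with $j\le s$ contributes $(r+j-1)j+j\le(n-k+s)j$ pairs. A row with $j>s$ contributes at most $s+1+(j-s)(n-1)\le s+(j-s)n$ pairs. Sum these numbers and use $s\le T(s)$. □

**Lemma 3.2.** *Let $\Gamma$ be sufficiently close to $\Gamma^0$ and vanish on $\mathcal F$. Then:*

(i) *$X_{nn}=0$ on $\mathcal L_\Gamma$, and $\mathcal L_\Gamma\cap S^n_+=\mathbb R_+B_0$;*

(ii) *if $t_1=t>0$ is small and $t_{j+1}=(k+1)t_j^2$, then*
$$B_0+\sum_{j=1}^kt_jB_j+t_{k+1}E_{nn}\succ0 .$$

**Proof.** (i) For $a>r$, the entry $X_{aa}$ of $X\in\mathcal L_\Gamma$ is a linear combination of free entries in rows below $a$. In particular $X_{nn}=0$. If $X\succeq0$, then rows $n,n-1,\dots,r+1$ vanish successively, and so $X=X_{11}B_0$. The matrix $B_0$ is supported in the leading $r\times r$ block and is close to the identity there. Hence $B_0\succeq0$.

(ii) Put $B_{k+1}=E_{nn}$. Multiply the matrix in question on both sides by $\mathrm{diag}(I_r,t_1^{-1},\dots,t_k^{-1})$, and let $t\downarrow0$. The leading block tends to that of $B_0$.

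For $b\le r$, only the $B_l$ with $l\ge j$ contribute to position $(r+j,b)$. That entry tends to $(B_j)_{r+j,b}$. For $1\le i\le j$, only the $B_l$ with $l>j$ contribute to position $(r+j,r+i)$. That entry is $O(t_j/t_i)\to0$ if $i<j$, and it tends to $(k+1)(B_{j+1})_{r+j,r+j}$ if $i=j$.

The limit depends continuously on $\Gamma$. At $\Gamma^0$ it is
$$\begin{pmatrix}I_r&\mathbf u_1\mathbf 1^T\\ \mathbf 1\mathbf u_1^T&(k+1)I_k\end{pmatrix},$$
where $\mathbf 1\in\mathbb R^k$ is the vector of ones. Its Schur complement $(k+1)I_k-\mathbf 1\mathbf 1^T$ is positive definite, which proves (ii). □

**Theorem 3.3.** *Let the positive integers $k,p$ satisfy*
$$\text{(a)}\ \ 8p\ge(k+2)^4\qquad\text{or}\qquad\text{(b)}\ \ 2p\ge(k+1)^4 .$$
*Then, for suitable $n$ and $m$, there is a problem* $\mathrm{(FVP)}_0$ *with $p$ objectives, and with at most $k$ distinct denominators in case* (b)*, such that every problem with sufficiently close data has the following properties.*

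(i) *The set $\triangle$ is compact and contains a positive definite matrix, and the denominators are positive on it.*

(ii) *Some efficient solution has no order less than $2^k$ and satisfies $R(\varepsilon)\ge\varepsilon^{1-2^k}/K$.*

*All data, including the denominators, may be perturbed.*

**Proof.** *Step 1: the sizes.* We choose $r$ and $s$ so that
$$|\mathcal F|\le p-1\le N.\tag{6}$$
In case (a), put $\kappa=(8p)^{1/4}\ge k+2$, $s=\lfloor k/2\rfloor$ and $r=\lceil\kappa^2/2\rceil-s\ge1$. By Lemma 3.1, $N\ge T(r+s)-1\ge p-1$. Also $n\le(\kappa^2+\kappa+1)/2$ and $T(s)+T(k-s)\le(k+1)^2/4$. Hence
$$|\mathcal F|\le\frac{(\kappa^2+\kappa+1)(\kappa-1)^2}8=\frac{(\kappa^3-1)(\kappa-1)}8<p .$$

In case (b), we have $p-1\ge2T(k)(T(k)+1)$. Put $s=k$ and $n=\lfloor(p-1)/T(k)\rfloor\ge2T(k)+2$. Then $|\mathcal F|\le nT(k)\le p-1$, and
$$N=T(n)-k-1\ge(n+1)(T(k)+1)-k-1\ge p-1 .$$

*Step 2: a spanning family.* Define surjective linear maps $\mathcal G:S^n\to\mathbb R^\Psi$ and $\delta:S^n\to\mathbb R^\Phi$ by
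$$\mathcal GX=X_\Psi-\Gamma^0X_\Phi,\qquad \delta(D)=(\mathrm{Tr}(DB^0_\phi))_{\phi\in\Phi}.$$
For $1\le j\le k$, put $J_j=\mathbf u_{r+j}\mathbf u_1^T$. Let $\Xi_j\in\mathbb R^{\Psi\times\Phi}$ have the columns $\mathcal G(J_jB^0_\phi+B^0_\phi J_j^T)$.

We claim that there are positive definite matrices $H_i,D_i$, $i<p$, such that the restrictions to $\mathcal F$ of
$$(\mathcal GH_i)\,\delta(D_i)^T\quad(i<p),\qquad \Xi_1,\dots,\Xi_k\tag{7}$$
span $\mathbb R^{\mathcal F}$, with at most $k$ distinct $D_i$ in case (b).

In case (a), $\mathcal GH$ and $\delta(D)$ range over open sets as $H$ and $D$ range over positive definite matrices. So the products $(\mathcal GH)\delta(D)^T$ span $\mathbb R^{\Psi\times\Phi}$.

In case (b), we have $|\Phi|=k+1$. Since $B^0_k$ is indefinite, the positive definite matrices orthogonal to it form a nonempty open subset of $(B_k^0)^\perp$. Choose $k$ of them whose images under $\delta$ span the vectors with zero $(n,1)$-coordinate. With $D$ among these, the products $(\mathcal GH)\delta(D)^T$ span all matrices whose column $(n,1)$ is zero. The entries of $\mathcal F$ in that column have $\psi=(n,r+j)$, $1\le j\le k$. Since $B^0_k\mathbf u_1=\mathbf u_n$, that column of $\Xi_j$ is a nonzero multiple of the coordinate vector of $(n,r+j)$. So the $\Xi_j$ supply the missing directions.

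In either case, (6) shows that $p-1$ products suffice, which proves the claim. Spanning is an open condition and $p-1\le N$. We may therefore move the $H_i$ slightly so that the $\mathcal GH_i$ are linearly independent.

*Step 3: the problem.* Choose $H_p,\dots,H_N\in S^n$ so that $\mathcal GH_1,\dots,\mathcal GH_N$ is a basis. Define linear forms $f_i$ by $\mathcal GX=\sum_{i\le N}f_i(X)\,\mathcal GH_i$. The matrix $(f_i(H_j))$ is the identity. With $d_i(X)=\mathrm{Tr}(D_iX)$, consider
$$\mathrm{(FVP)}_0\qquad\begin{array}{ll}\text{Minimize}&\left(\dfrac{f_1(X)}{d_1(X)},\dots,\dfrac{f_{p-1}(X)}{d_{p-1}(X)},\dfrac{-X_{r+1,1}}{d_1(X)}\right)\\[3mm]\text{subject to}&X\succeq0,\ \ \mathrm{Tr}X=1,\ \ f_i(X)=0,\ p\le i\le N.\end{array}$$
The equality constraints are linearly independent, $H_1/\mathrm{Tr}H_1$ is strictly feasible, and the matrices $I$ and $D_i$ are positive definite. Hence (i) holds for all nearby data.

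Write the first constraint of a nearby problem as $\nu(X)=1$, with $\nu$ linear. Multiply every constant term in the objectives and in the other constraints by $\nu(X)$. This changes neither $\triangle$ nor $q|_\triangle$. So we may assume that the other constraints, the numerators and the denominators are given by linear forms close to those above. We keep the names $f_i,d_i$ for the perturbed forms.

*Step 4: restoring the equations.* For $v\in\mathbb R^{p-1}$, put $\tilde f_i=f_i-v_id_i$ if $i<p$ and $\tilde f_i=f_i$ if $p\le i\le N$. Let $\mathcal L(v)$ be their common kernel. For $\xi\in\mathbb R^k$, put $P_\xi=I+\sum_j\xi_jJ_j$. For small $(v,\xi)$ and nearby data,
$$P_\xi\,\mathcal L(v)\,P_\xi^T=\mathcal L_\Gamma ,$$
where $\Gamma$ depends smoothly on $v$, $\xi$ and the data. For $\mathrm{(FVP)}_0$ and $(v,\xi)=0$, we have $\Gamma=\Gamma^0$.

We compute the derivatives at this point. Suppose that a smooth curve $X(\theta)\in\mathcal L_{\Gamma(\theta)}$ starts at $B^0_\phi$. Differentiating $\mathcal GX=(\Gamma-\Gamma^0)X_\Phi$ shows that column $\phi$ of $\dot\Gamma(0)$ is $\mathcal G\dot X(0)$. When only $v_i$ varies, $\mathcal GX=v_id_i(X)\,\mathcal GH_i$. When only $\xi_j$ varies, we may take $X=P_\xi B^0_\phi P_\xi^T$. Thus $\partial\Gamma/\partial v_i$ and $\partial\Gamma/\partial\xi_j$ are exactly the matrices (7).

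By the implicit function theorem, every nearby problem admits $(v,\xi)$ for which $\Gamma$ vanishes on $\mathcal F$. Moreover, $(v,\xi)\to0$ as the data approach those of $\mathrm{(FVP)}_0$.

It remains to find an efficient solution and a curve satisfying (2) with $\gamma=2^k$. Their existence is invariant under the change of variable $X\mapsto P_\xi XP_\xi^T$, which produces another nearby problem. So we may assume that $\mathcal L(v)=\mathcal L_\Gamma$, with $\Gamma$ as in Lemma 3.2.

*Step 5: the efficient solution.* Put $\bar X=B_0/\nu(B_0)\in\triangle$. Then $q_i(\bar X)=v_i$ for $i<p$. By Lemma 3.2(i), there are numbers $\zeta_i$ with
$$X_{nn}=\sum_{i\le N}\zeta_i\tilde f_i(X)\qquad\text{for all }X\in S^n.$$
The matrix $(\tilde f_i(H_j))$ is close to the identity. Evaluating at the $H_j$ shows that $\zeta_i$ is close to $(H_i)_{nn}$, so $\zeta_i>0$ for $i<p$.

Let $X\in\triangle$ satisfy $q_i(X)\le v_i$ for all $i<p$. Every term in the sum above is nonpositive, while $X_{nn}\ge0$. Hence $X\in\mathcal L_\Gamma$, and $X=\bar X$ by Lemma 3.2(i). Thus $\bar X$ is efficient.

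Let $H\succeq E_{nn}$ be a multiple of a positive definite feasible matrix. By Lemma 3.2(ii),
$$\hat X(t)=B_0+\sum_{j=1}^kt_jB_j+t_{k+1}H\succ0$$
for small $t>0$, and $X(t)=\hat X(t)/\nu(\hat X(t))$ is feasible. The objectives take the same values at $X(t)$ and $\hat X(t)$. For $i<p$,
$$q_i(X(t))-v_i=\frac{t_{k+1}\tilde f_i(H)}{d_i(\hat X(t))}=O(t^{2^k}).$$
On the other hand, $\hat X(t)=B_0+tB_1+O(t^2)$. The derivative of $q_p$ at $B_0$ in the direction $B_1$ is close to its unperturbed value $-1/\mathrm{Tr}(D_1B_0^0)<0$. So (2) holds with $\gamma=2^k$, and Proposition 2.2(ii) gives (ii). □

Let $\gamma(p)$ be the infimum of the numbers $\gamma$ with the following property: for all $n$, $m$ and all denominators, every efficient solution of a generic problem with $p$ objectives has order $\gamma$.

**Corollary 3.4.** (i) *For $p\ge11$,*
$$\lfloor(8p)^{1/4}\rfloor-2\le\log_2\gamma(p)\le\lceil(8p)^{1/4}\rceil+2 .$$

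(ii) *Let $e\ge1$ and $2p\ge(e+1)^4$. There are $n$, $m$, denominators spanning a space of dimension $e$, and a nonempty open subset of $\Omega$ on which some efficient solution has least order exactly $2^e$ and satisfies*
$$\varepsilon^{1-2^e}/K\le R(\varepsilon)\le K\varepsilon^{1-2^e}.$$

**Proof.** Keep the denominators of $\mathrm{(FVP)}_0$ fixed. Theorem 3.3 gives a nonempty open subset of $\Omega$, and it remains nonempty after the closure of any lower-dimensional semialgebraic set is removed. For (i), combine Theorem 2.5 with case (a) and $k=\lfloor(8p)^{1/4}\rfloor-2$. For (ii), use case (b) with $k=e$. The denominators span a space of dimension at most $e$. Theorem 2.5 excludes a smaller dimension and supplies the matching upper bounds. □

**Remark 3.5.** The problems in Theorem 3.3 satisfy Assumption (C) of [13], because $\triangle$ is compact. So if the closedness hypothesis of [13, Theorem 2.7] is replaced by compactness, strict feasibility and genericity together, no order independent of $p$ can be obtained.

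The linear problem (LVP) which [13] associates with $\bar X$ has the objectives $g_i$, and hence has the same orders at $\bar X$ as (FVP). Generic linear problems have order $2$ by Theorem 2.5. For $k\ge2$, an open set of fractional problems therefore produces, at the solutions constructed above, only nongeneric linear problems.

The two bounds in Corollary 3.4(i) differ by at most $5$. We have not determined the exact value of $\gamma(p)$.
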